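# When String Stability towards the Leader Survives an Analytic Actuator Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farnam and Sarlette showed that asymmetric bidirectional PD coupling can make a chain of double integrators $(L_2,l_2)$ string stable against disturbances on its leading vehicles. We ask whether this property is decided by the linearized chain. We consider identical analytic actuators and identical nearest-neighbor linear controllers, for which the linearized chain has a length-independent stability margin and a strictly contracting forward flow $C_1$. With $C_2$ the backward flow, the answer depends on
$$\rho=\sup\,|C_1(j\omega_1)\cdots C_1(j\omega_n)\,C_2(j\omega_1+\dots+j\omega_n)|,$$
taken over all frequencies and over the degrees $n$ that the actuator can generate. If $\rho<1$, the nonlinear chain is string stable towards the leader. If $\rho>1$, then for infinitely many lengths a leader disturbance of exponentially small $L_2$ norm produces a spacing error of exponentially large $L_2$ norm. The case $\rho=1$ is left open. Positive-gain PD controllers in this class always have $\rho<1$. With one controller state per vehicle, every analytic actuator that is nonlinear near the origin, $\tanh$ included, destroys string stability for some tuning.

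## 1 Introduction

A vehicle chain is string stable when small disturbances cause small spacing errors, whatever its length $N$ [3]. For double integrators with relative measurements this is hard to obtain [4]. When all vehicles are disturbed, it is impossible for a broad class of homogeneous nonlinear sampled-data controllers [2].

Farnam and Sarlette [1] obtained a positive result by confining the disturbances to the first few vehicles. They decompose the response into a forward flow, with transfer function $C_1$ per vehicle, and a backward flow, with transfer function $C_2$; see also [5]. Asymmetry makes the forward flow contract, while the backward flow amplifies some frequencies. Reflections at the tail are nevertheless harmless, because $|C_1C_2|<1$ at each frequency.

That argument needs a wave to come back at the frequency at which it left. A smooth saturation does not respect this. A wave reaching the tail with amplitude $|C_1(j\omega)|^N$ creates a harmonic of amplitude $|C_1(j\omega)|^{3N}$, which the return trip multiplies by $|C_2(3j\omega)|^N$. We therefore ask: *does string stability towards the leader pass from the linearized chain to the nonlinear one, at least for small disturbances?*

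Existing results on nonlinear platoons include sufficient contraction conditions [7] and studies of saturation at finite amplitude [8]. The closest precedents for our mechanism lie outside platooning. Resonant mode interactions can change the spreading speed of fronts [9] and the onset of instability in large domains [11]. The absence of one exponential weight that stabilizes all modes is called remnant instability in [10]. In nonreciprocal lattices, weak boundary modulation can reorganize the bulk dynamics [12], and nonlinear transfer between oppositely amplifying chains gives exponentially small transition thresholds [13]. To our knowledge, none of these works gives a two-sided criterion for length-independent input-output stability.

Under assumptions (A1)–(A3) below, we prove three things.

(i) For each analytic actuator, an explicit number $\rho$ decides string stability towards the leader, except when $\rho=1$. It depends on which Taylor coefficients of the actuator are nonzero, but not on their sizes or signs.

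(ii) Positive-gain PD controllers satisfy $\|C_1\|_\infty\|C_2\|_\infty<1$, which strengthens the bound on $\|C_1C_2\|_\infty$ in [1]. For them the linearization always gives the right answer.

(iii) For an explicit family of controllers with one internal state, and for every nonlinear analytic actuator, it gives the wrong answer on an interval of tunings.

The negative half of (i) takes most of the work. The returning harmonic is a sum of many interactions, which might cancel. Moreover, it matters only once it exceeds the linear response, which is where ordinary perturbation estimates stop.

Section 2 sets up the model, Section 3 proves the criterion, and Section 4 applies it to the two controller families.

## 2 Model description

### 2.1 String stability towards the leader

Vehicles $0,\dots,N$ have positions $x_k$, disturbances $d_k$ and spacing errors $e_k=x_{k-1}-x_k$. All signals vanish for $t<0$. We write $\|e\|_2^2=\sum_k\|e_k\|_{L_2}^2$ and $\|C\|_\infty=\sup_\omega|C(j\omega)|$. RHP denotes the closed right half-plane.

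**Definition:** *The chain is string stable towards the leader if, for every $\bar k$ and $\epsilon>0$, there is $\delta>0$ with the following property. For all $N$, if $d_k=0$ for $k>\bar k$ and $\|d\|_2<\delta$, then the solution exists for all time and $\|e\|_2<\epsilon$.*

This is the notion used in [1], and it applies unchanged to nonlinear chains.

### 2.2 Vehicle chain

The dynamics are
$$\ddot x_k=\sigma(u_k)+d_k,\qquad u_k=p_1(s)e_k-p_2(s)e_{k+1},\qquad e_0=e_{N+1}=0. \tag{1}$$
The actuator $\sigma:\mathbb R\to\mathbb R$ is locally Lipschitz, and near the origin it has a convergent expansion
$$\sigma(u)=u+\phi(u),\qquad \phi(u)=\sum_{m\ge2}\sigma_mu^m .$$
Its set of *generated degrees* is
$$\mathcal D=\Big\{1+\sum_{i=1}^l(m_i-1)\;:\;l\ge1,\ \sigma_{m_1}\cdots\sigma_{m_l}\neq0\Big\}.$$
For $\tanh$ this is $\{3,5,7,\dots\}$. For a hard saturation it is empty. We will use repeatedly that
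$$m\in\mathcal D,\quad n_1,\dots,n_m\in\mathcal D\cup\{1\}\quad\Longrightarrow\quad n_1+\dots+n_m\in\mathcal D. \tag{2}$$

### 2.3 The asymmetric controller and its flows

Put $q=p_1+p_2$ and $f_k=d_k+\phi(u_k)$. Then $(Se)_k=f_{k-1}-f_k$, where $S$ is the $N\times N$ tridiagonal matrix with rows $(-p_1,\ s^2+q,\ -p_2)$. We assume:

- **(A1)** Each $p_i$ is real rational, has no RHP pole, is $O(s)$ at infinity, and has $p_i(0)\ne0$.
- **(A2)** $(s^2+q)^2\neq4\tau p_1p_2$ in the RHP, for all $\tau\in[0,1]$.

Since $\det S=\prod_{l=1}^N\big(s^2+q-2\sqrt{p_1p_2}\cos\frac{l\pi}{N+1}\big)$, assumption (A2) says that the linearized chain has a stability margin independent of $N$. Using the principal square root, it lets us define
$$h=\frac{s^2+q}{2}\left(1+\sqrt{1-\frac{4p_1p_2}{(s^2+q)^2}}\right),\qquad C_i=\frac{p_i}{h},\qquad w=C_1C_2 .$$
The $C_i$ are the flow functions of [1]. They are analytic near the RHP and at infinity, where they vanish. The square root has positive real part and equals $(1-w)/(1+w)$. Hence $\|w\|_\infty<1$ and
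$$s^2+q=h(1+w),\qquad s^2=h(1-C_1)(1-C_2). \tag{3}$$
Our last assumption is that the forward flow contracts:

- **(A3)** $\|C_1\|_\infty<1$.

By (3) we then have $C_2=1-\gamma s^2+O(s^3)$ with $\gamma\ne0$. The maximum principle gives $\|C_2\|_\infty>1$.

Finally, define
$$\rho_n=\sup_{\omega\in\mathbb R^n}\big|C_1(j\omega_1)\cdots C_1(j\omega_n)\,C_2(j\omega_1+\dots+j\omega_n)\big|,\qquad \rho=\sup_{n\in\mathcal D}\rho_n,$$
with $\rho=0$ if $\mathcal D$ is empty. Note that $\rho_1<1$ and $\rho_n\le\|C_1\|_\infty^n\|C_2\|_\infty\to0$.

## 3 Proof of the criterion for nonlinear string stability

Throughout, $K$ denotes positive constants independent of $N$.

### 3.1 Analysis I: inversion of the linear dynamics

Write $e=Gf$ and $u=Hf$. The matrices $G$ and $H$ are rational, stable and strictly proper.

For a small $\eta>0$, set $c_i(\omega)=|C_i(j\omega)|+\eta$, $\bar c=\sup c_1$, and
$$\Gamma_{kl}=\begin{cases}c_1^{\,k-l},&k\ge l,\\ c_2^{\,l-k},&k\le l,\end{cases}\qquad \Lambda_n(\omega)=\sup_{\omega_1+\dots+\omega_n=\omega}\prod_ic_1(\omega_i),\qquad \tilde\rho_n=\sup_\omega\Lambda_nc_2 .$$
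We always take $\eta$ small enough that $\bar c<1$ and $c_1c_2\le1$. As $\eta\to0$ we have $\tilde\rho_n\to\rho_n$, uniformly in $n$ because $\tilde\rho_n\le\bar c^{\,n}\sup c_2$. Constants may depend on $\eta$.

**Lemma 1:** *There is $\vartheta<1$, independent of $N$, such that $G_{kl}(j\omega)$, $H_{kl}(j\omega)$ and their first derivatives are bounded by $K(1+|\omega|)^{-1}\vartheta^{|k-l|}\Gamma_{kl}(\omega)$.*

*Proof:* By (3), the rows of $S$ are $h\,(-C_1,\ 1+w,\ -C_2)$. Direct multiplication verifies
$$(S^{-1})_{kl}=\frac{(1-w^{\min(k,l)})(1-w^{N+1-\max(k,l)})}{h(1-w)(1-w^{N+1})}\times\begin{cases}C_1^{k-l},&k\ge l,\\ C_2^{l-k},&k\le l.\end{cases}$$
With out-of-range entries equal to zero, $G_{kl}=(S^{-1})_{k,l+1}-(S^{-1})_{kl}$ and $H_{kl}=p_1G_{kl}-p_2G_{k+1,l}$.

The factors involving $w$, and their derivatives, are uniformly bounded. The functions $1/h$ and $p_i/h$, and their derivatives, are $O((1+|\omega|)^{-1})$. We have $|C_i|\le\vartheta_0c_i$ for some $\vartheta_0<1$. Since the $c_i$ are bounded above and below, shifting an index by one or differentiating a power costs at most a factor $K(1+|k-l|)$. Any $\vartheta\in(\vartheta_0,1)$ therefore works. $\square$

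### 3.2 Analysis II: bounding the mixed flows

We need weights that are preserved both by propagation and by the nonlinearity. They will depend on frequency as well as on the vehicle index.

**Lemma 2:** *Suppose $\kappa_0\ge1$ and $\tilde\rho_n\le\kappa_0^{\,n-1/2}$ for all $n\in\mathcal D$. Put $\Delta=\kappa_0^{-N}$. There are measurable functions $W_0,\dots,W_N$ such that:*

*(a) $\Delta c_1^k\le W_k\le\bar c^{\,k}$;*

*(b) $\prod_{i=1}^mW_k(\omega_i)\le W_k(\omega_1+\dots+\omega_m)$ for $m\in\mathcal D$;*

*(c) $\Gamma_{kl}W_l\le W_k$ for all $k,l$.*

*Proof:* Call the following sequences in $k$ *elementary* of frequency $\omega$:
$$\Delta\,c_1(\omega)^k\quad(\text{order }1),\qquad\quad \Delta^n\Lambda_n(\omega)^Nc_2(\omega)^{N-k}\quad(\text{order }n\in\mathcal D).$$
Let $W_k(\omega)$ be the supremum of $\Pi_k$ over all products $\Pi$ of $m\in\mathcal D\cup\{1\}$ elementary sequences whose frequencies add up to $\omega$. This function is lower semicontinuous, and (b) follows from (2).

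By hypothesis, each elementary sequence is at most $\Delta^{1/2}$ at $k=0$. A product with $m$ factors and total order $n$ is therefore a geometric sequence satisfying
$$\Pi_0\le\Delta^{m/2},\qquad \Pi_N\le\Delta^n\Lambda_n(\omega)^N\le\bar c^{\,N}.$$
This gives (a).

For (c), suppose first that $m=1$. The ratio of $\Pi$ lies in $[c_1,1/c_2]$, so $\Gamma_{kl}\Pi_l\le\Pi_k$.

If $m\ge2$, then $n\in\mathcal D$ and $\Pi_0\le\Delta$. On each side of $k$, the sequence $l\mapsto\Gamma_{kl}\Pi_l$ is geometric, so its maximum occurs at $l=0$, $k$ or $N$. Thus
$$\Gamma_{kl}\Pi_l\le\max\{\Delta c_1^k,\ \Pi_k,\ \Delta^n\Lambda_n^Nc_2^{N-k}\}\le W_k.\qquad\square$$

With the convention $f(t)=\int\hat f(\omega)e^{j\omega t}d\omega$, define $|f|_p=\max_k\|\hat f_k/W_k\|_{L_p}$ for $p=1,2$.

**Lemma 3:** *In the setting of Lemma 2, there is $\varepsilon_0>0$, independent of $N$, such that $\min(|d|_1,|d|_2)\le\varepsilon_0$ implies global existence and $|e|_2\le K|d|_2$. For inputs $\lambda d$, the response extends holomorphically to the complex $\lambda$ satisfying this smallness condition, with the same bound.*

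*Proof:* Lemma 1 and Lemma 2(c) bound $G$ and $H$ by $K$ in both norms. With Cauchy–Schwarz they also give $|Hd|_1\le K|d|_2$. Lemma 2(b) and Young's inequality give, for componentwise products,
$$|u^{(1)}\cdots u^{(m)}|_p\le|u^{(1)}|_p\,|u^{(2)}|_1\cdots|u^{(m)}|_1,\qquad m\in\mathcal D.$$
Consequently, on a ball $|u|_1\le\varepsilon_1$ of $N$-independent radius, the map $u\mapsto H\phi(u)$ is $\frac12$-Lipschitz in $|\cdot|_1$ and satisfies $|H\phi(u)|_2\le\frac12|u|_2$. The power series of $\phi$ applies there because $|u_k(t)|\le|u|_1$.

Choose $\varepsilon_0$ so that $|Hd|_1\le\varepsilon_1/2$. The iteration $u\mapsto Hd+H\phi(u)$, started at zero, converges in that ball. Fatou's lemma gives $|u|_2\le2|Hd|_2$ for the limit, and hence the bound on $e=G(d+\phi(u))$.

The iterates vanish for $t<0$ and converge uniformly. The limit is thus the unique continuous solution of the causal integral equation equivalent to (1). The iterates are holomorphic in $\lambda$, so the limit is too. $\square$

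### 3.3 Analysis III: the nonlinear reflection at the tail

In this subsection we fix $n\in\mathcal D$ and assume
$$\|C_1\|_\infty\|C_2\|_\infty>1. \tag{4}$$
We compute the Volterra kernel of order $n$ by the usual exponential probing; see [14] for background. Write $[n]=\{1,\dots,n\}$, $s_I=\sum_{i\in I}s_i$ and $\xi_I=\prod_{i\in I}\xi_i$. Apply the formal leader input $d_0=\sum_i\xi_ie^{s_it}$, with commuting variables satisfying $\xi_i^2=0$. A superscript $I$ denotes the coefficient of $\xi_Ie^{s_It}$.

Then $f^{\{i\}}$ is the unit vector at vehicle $0$, and
$$u^I=H(s_I)f^I,\qquad f_k^I=\sum_{m\ge2}m!\,\sigma_m\sum_{\{J_1,\dots,J_m\}}u_k^{J_1}\cdots u_k^{J_m}\quad(|I|\ge2), \tag{5}$$
where the inner sum runs over partitions of $I$. The kernel of interest is
$$V_N(s_1,\dots,s_n)=e_1^{[n]}=\big(G(s_{[n]})f^{[n]}\big)_1 .$$

**Lemma 4:** *No nontrivial product of integer powers of the functions $C_1(s_J)$ and $C_2(s_J)$, $\emptyset\ne J\subset[n]$, is constant.*

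*Proof:* Otherwise $\sum_Jg_J(s_J)$ is constant for large real $s_i$, where $g_J=\alpha_J\log|C_1|+\alpha'_J\log|C_2|$. Take $J$ maximal under inclusion with $(\alpha_J,\alpha'_J)\ne0$, and apply $\prod_{i\in J}\partial_{s_i}$. All other terms vanish, so $g_J$ is a polynomial. Being $O(\log s)$, it is constant.

Both flows tend to zero, so $\alpha_J\alpha'_J<0$. By analytic continuation, $|C_2|$ is then proportional to a positive power of $|C_1|$ on the imaginary axis. The two flows peak at the same frequency, so $\|C_1\|_\infty\|C_2\|_\infty=\|w\|_\infty<1$. This contradicts (4). $\square$

In particular, none of the denominators below vanishes identically.

It is convenient to work with the accelerations $y_k=\ddot x_k$. Put $\psi(y)=y-\sigma^{-1}(y)=\sum_{m\ge2}\psi_my^m$. Inverting the series and using (2) shows that $\psi_m\ne0$ only for $m\in\mathcal D$. Exchanging $\sigma$ and $\sigma^{-1}$ shows that these degrees generate all of $\mathcal D$.

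We have $f_k=\psi(y_k)$ for $k\ge1$, and $f_0=d_0+\psi(y_0-d_0)$. With transfer functions evaluated at $s_I$, equations (1) and (3) give
$$(1+w)y_k^I-C_1y_{k-1}^I-C_2y_{k+1}^I=(1-C_1)(1-C_2)\,\psi(y_k)^I,\qquad 0\le k\le N, \tag{6}$$
where the two auxiliary values are defined by
$$C_1(y_{-1}^I-y_0^I)=(1-C_1)(1-C_2)\,(f_0-\psi(y_0))^I,\qquad y^I_{N+1}=y^I_N .$$
Set
$$\pi_I(z)=\frac{(1-C_1)(1-C_2)}{(1-C_1/z)(1-C_2z)},\qquad \beta_I(z)=\frac{C_2(1-z)}{1-C_2},\qquad X_I=C_1^N,\qquad Y_I=C_2^N .$$

We solve (6) by induction on $|I|$. The source $\psi(y_k)^I$ is a finite sum of geometric sequences $\Pi_k$. Each is a multiple of a product, over a partition of $I$ into at least two blocks $J$, of waves $C_1(s_J)^k$ or $C_2(s_J)^{N-k}$. If $z$ is the ratio of $\Pi$, then
$$y_k^I=\sum_\Pi\pi_I(z)\Pi_k+A_IC_1^k+B_IC_2^{N-k},$$
and the boundary conditions read
$$\begin{aligned}(1-C_1)A_I-C_1(1-C_2)Y_IB_I&=F_I,\\ -C_2(1-C_1)X_IA_I+(1-C_2)B_I&=C_2\sum_\Pi\pi_I(z)(1-z)\Pi_N .\end{aligned} \tag{7}$$
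For singletons, $F_I=(1-C_1)(1-C_2)$. Otherwise $F_I$ involves $X_J,Y_J$ only for proper subsets $J$ of $I$.

The determinant of (7) is $(1-C_1)(1-C_2)(1-wX_IY_I)$. Hence $V_N=(y_0^{[n]}-y_1^{[n]})/s_{[n]}^2$ is a polynomial in
$$X_J,\qquad Y_J,\qquad (1-w(s_J)X_JY_J)^{-1}, \tag{8}$$
with meromorphic coefficients independent of $N$.

Expand this polynomial as a power series in the $X_J$ and $Y_J$. We want the coefficient of $X_1\cdots X_nY_{[n]}$, which describes $n$ waves travelling to the tail and one coming back. To find it, set $X_J=0$ for $|J|\ge2$ and $Y_J=0$ for $J\ne[n]$. Products containing a forward wave with $|J|\ge2$ then vanish at the tail, and (7) gives
$$B_I=R_I\prod_{i\in I}(1-C_2(s_i))X_i .$$
Here $R_I$ is defined by the following recursion, in which the origin of $k$ has been moved to the tail.

> Start from $y_k^{\{i\}}=C_1(s_i)^k+\beta_{\{i\}}(C_1(s_i))\,C_2(s_i)^{-k}$. For $|I|\ge2$, each term $az^k$ of $\psi(y_k)^I$ contributes
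> $$a\,\pi_I(z)\big[z^k+\beta_I(z)C_2(s_I)^{-k}\big] \tag{9}$$
> to $y^I_k$. The total coefficient of $C_2(s_I)^{-k}$ is $R_I$.

Using the first line of (7), the coefficient of $X_1\cdots X_nY_{[n]}$ in $V_N$ is
$$-\left.\frac{(1-C_2)(1-w)}{s^2C_2}\right|_{s=s_{[n]}}R_{[n]}\prod_{i=1}^n(1-C_2(s_i)). \tag{10}$$
The next lemma rules out cancellation, whatever the Taylor coefficients of $\sigma$.

**Lemma 5:** *$R_{[n]}$ is not identically zero.*

*Proof:* We let one wave cross a slowly varying background. Fix $s_n=s>0$, and put $s_i=\epsilon t_i$ for $i<n$, with generic $t_i>0$ and $\epsilon\to0^+$. Write $c_0=C_1(0)$, so that $0<|c_0|<1$.

Choose $s$ so that $C_1$, $C_2$, $C_1'$, $C_2'$, $1-C_2$ and $(C_1/C_2)'$ are nonzero there, and $w(s)$ is not a power of $c_0$. By Lemma 4, this excludes only countably many values.

For $i<n$, divide $y^{\{i\}}$ by $R_{\{i\}}$, which has exact order $\epsilon^{-2}$. By multilinearity this changes $R_{[n]}$ by a nonzero factor, and now
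$$y_k^{\{i\}}=C_2(s_i)^{-k}+O(\epsilon^2)\,C_1(s_i)^k .$$
For any term of the recursion, let $\ell$ count the factors $C_1(s_i)$, $i<n$, in its ratio $z$.

*Step 1: sets not containing $n$.* We claim that terms with $\ell=0$ have coefficients $O(1)$, and terms with $\ell\ge1$ have coefficients $O(\epsilon^2)$. The numerator of $\pi_I$ has order $\epsilon^2$.

If $\ell=0$, then $z=\prod_JC_2(s_J)^{-1}$. Hence $1-C_1/z\to1-c_0$ and
$$1-C_2z\sim\gamma\epsilon^2\Big(t_I^2-\sum_Jt_J^2\Big)\ne0 .$$
Also $1-z=O(\epsilon^2)$, so both $\pi_I$ and $\beta_I$ are bounded.

If $\ell\ge1$, then $1-C_2z\to1-c_0^\ell\ne0$ and $1-C_1/z\to1-c_0^{1-\ell}$. The latter limit vanishes only for $\ell=1$. In that case the $\epsilon^2$ coefficient of $\log(C_1(s_I)/z)$ is
$$\gamma'(t_I^2-t_i^2)-\gamma\sum_Jt_J^2,$$
where $\gamma'$ is a constant and the $J$ partition $I\setminus\{i\}$. This polynomial depends on $t_i$ if $\gamma'\ne0$, and it is also nonzero if $\gamma'=0$. For generic $t$ we thus get $\pi_I=O(1)$ and $\beta_I=O(\epsilon^{-2})$. The claim follows by induction from (9).

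*Step 2: sets $I=E\cup\{n\}$.* Now $\beta_I$ is bounded. If $\ell\ge1$, the pair $(C_1/z,\ C_2z)$ tends to $(c_0^{-\ell},wc_0^\ell)$ or $(wc_0^{-\ell},c_0^\ell)$, so $\pi_I$ is bounded too.

For $\ell=0$, define at the point $s$
$$\lambda_i=-\frac{(1-C_1)(1-C_2)}{1-w}\,\frac{C_i}{C_i'},\qquad \beta=\frac{C_2(1-C_1)}{1-C_2}.$$
Our choice of $s$ gives $\lambda_1\ne\lambda_2$ and $\beta\ne0$. There are two kinds of source terms.

- *Incoming* terms have $z=C_1(s)(1+O(\epsilon^2))$. For them, $\pi_I\sim\lambda_1/(\epsilon t_E)$ and $\beta_I\to\beta$.
- *Outgoing* terms have $z=C_2(s+\epsilon t_{E_0})^{-1}(1+O(\epsilon^2))$ with $E_0\subsetneq E$. For them, $\pi_I\sim\lambda_2/(\epsilon t_{E\setminus E_0})$ and $\beta_I\to-1$.

Each application of (9) to a set containing $n$ therefore gains at most one factor $1/\epsilon$.

*Step 3: the leading order.* Let $L$ be the largest number of summands in a decomposition of $n-1$ into elements of $\mathcal D-1$. The summands of such a decomposition cannot be decomposed further. Each is therefore of the form $m-1$ with $\psi_m\ne0$.

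Every application in Step 2 absorbs a set of indices whose size belongs to $\mathcal D-1$. A contribution of order $\epsilon^{-L}$ thus requires exactly $L$ applications. By maximality of $L$, their factors not containing $n$ must be singleton waves. By Step 1, these must be the waves $C_2(s_i)^{-k}$.

To find the leading coefficient, we may therefore keep only those factors and replace $\pi_I,\beta_I$ by the equivalents above. Absorbing a set $J$ then has weight $\mu_J=(|J|+1)!\,\psi_{|J|+1}$. Put
$$\Phi=\sum_{\emptyset\ne J\subset[n-1]}\frac{\mu_J\,\xi_J}{\epsilon\,t_J}.$$
In this simplified recursion, the incoming amplitudes satisfy $P_\emptyset=1$ and
$$\epsilon t_EP_E=\lambda_1\sum_{\emptyset\neq J\subset E}\mu_JP_{E\setminus J}.$$
The map $\xi_E\mapsto\epsilon t_E\xi_E$ is a derivation, so $\sum_EP_E\xi_E=e^{\lambda_1\Phi}$. In the same way, each reflected wave together with its outgoing descendants carries a factor $e^{\lambda_2\Phi}$.

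Summing all reflections, $\mathcal R=\sum_ER_{E\cup\{n\}}\xi_E$ satisfies
$$\mathcal R=\beta e^{\lambda_1\Phi}-\mathcal R\,(e^{\lambda_2\Phi}-1),\qquad\text{so}\qquad \mathcal R=\beta e^{(\lambda_1-\lambda_2)\Phi}.$$
For the true recursion, with our normalization, this proves
$$\lim_{\epsilon\to0}\epsilon^LR_{[n]}=\beta(\lambda_1-\lambda_2)^L\sum_{\{J_1,\dots,J_L\}}\ \prod_{i=1}^L\frac{\mu_{J_i}}{t_{J_i}},$$
where the sum runs over partitions of $[n-1]$ into $L$ blocks.

At least one partition has nonzero weight; fix it. Take a generic point $t^0$ of the subspace $t_{J_1}=\dots=t_{J_L}=0$. Then $t^0_J=0$ only when $J$ is a union of these blocks. Along $t=t^0+\tau(1,\dots,1)$, only the chosen partition has a pole of order $L$ at $\tau=0$. The sum is thus a nonzero rational function, and it is nonzero for generic positive $t$. $\square$

**Lemma 6:** *For almost every $\omega\in\mathbb R^n$,*
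$$\limsup_{N\to\infty}|V_N(j\omega)|^{1/N}\ge|Z_*|,\qquad Z_*=C_1(j\omega_1)\cdots C_1(j\omega_n)\,C_2(j\omega_{[n]}).$$

*Proof:* A nonzero analytic function vanishes only on a null subset of $(j\mathbb R)^n$. By Lemmas 4 and 5, for almost every $\omega$ all the above expressions are defined, distinct monomials in the flows take distinct nonzero values, and (10) is nonzero.

Expanding (8) gives $V_N=\sum_Zv_ZZ^N$. Since $\|w\|_\infty<1$, we have $\sum|v_Z|<\infty$, and the numbers $Z$ accumulate only at zero. The generating function
$$\sum_{N\ge1}V_N\zeta^N=\sum_Z\frac{v_ZZ\zeta}{1-Z\zeta}$$
is therefore meromorphic in $\mathbb C$, with a pole at $1/Z_*$. Its radius of convergence is at most $1/|Z_*|$. $\square$

### 3.4 Analysis IV: finite-energy disturbances and conclusion

**Theorem 7:** *Consider (1), with an actuator as in Section 2.2 and a controller satisfying (A1)–(A3).*

*(a) If $\rho<1$, the chain is string stable towards the leader. More precisely, for each $\bar k$ there are $\delta,K>0$ and $\bar c<1$, independent of $N$, such that disturbances on vehicles $0,\dots,\bar k$ with $\|d\|_2<\delta$ give*
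$$\|e_k\|_{L_2}\le K\bar c^{\,k}\|d\|_2 .$$

*(b) If $\rho>1$, it is not. There are $\mu>0$ and infinitely many $N$ for which some smooth, compactly supported disturbance on vehicle $0$ alone satisfies*
$$\|d\|_2\le e^{-\mu N},\qquad \|e_1\|_{L_2}\ge e^{\mu N}.$$

*Proof:* (a) Choose $\eta$ so that $\tilde\rho_n\le1$ on $\mathcal D$, and apply Lemma 2 with $\kappa_0=1$. For $k\le\bar k$ we have $W_k\ge\eta^{\bar k}$, so $|d|_2\le K\|d\|_2$. Lemma 3 and $W_k\le\bar c^{\,k}$ give the estimate, which is square summable in $k$.

(b) Here (4) holds, and only finitely many $\rho_i$ exceed $1$. Let $n\in\mathcal D$ attain
$$\kappa=\max_{i\in\mathcal D}\rho_i^{1/(i-1)}>1 .$$
Lemma 2 involves the exponent $i-\frac12$ rather than $i-1$. This gap lets us choose $\eta$ and $1<\kappa_0<\kappa_1<\kappa_2<\kappa$ so that its hypothesis holds. We keep the notation $\Delta=\kappa_0^{-N}$.

By Lemma 6 and continuity of the flows, there are rationally independent frequencies $\omega_1,\dots,\omega_n$ such that
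$$|V_N(j\omega)|\ge\kappa_2^{(n-1)N} \tag{11}$$
for infinitely many $N$. We consider only large $N$ from this set.

Fix a nonzero smooth real function $\chi$ with compact support in $(0,\infty)$. For a duration $T\ge\kappa_0^N$, to be chosen below, apply
$$d_0=\lambda g,\qquad g(t)=\chi(t/T)\sum_{i=1}^n2\cos\omega_it .$$
Constants will also be independent of $T$. We have $|d|_1\le K|\lambda|/\Delta$ and $|d|_2\le K|\lambda|\sqrt T/\Delta$. Lemma 3 thus applies for complex $|\lambda|\le\Delta/K_0$, with a fixed $K_0$. Cauchy's formula gives
$$e_1=\sum_{i\ge1}\lambda^ie^{(i)},\qquad \|e^{(i)}\|_{L_2}\le K\sqrt T\,(K_0/\Delta)^i. \tag{12}$$

*The term of order $n$ is large.* It equals
$$e^{(n)}(t)=\frac1{n!}\int_{\mathbb R^n}V_N(j\nu)\prod_i\hat g(\nu_i)e^{j\nu_it}\,d\nu .$$
By induction in (5), Lemmas 1 and 2 bound $f_k^I$, $u_k^I$ and their frequency gradients by $K\Delta^{-|I|}W_k(\nu_I)$. Hence $|\nabla V_N|\le K\Delta^{-n}$.

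The function $\hat g$ is a sum of $2n$ translates of $\hat\chi_T(\nu)=T\hat\chi(T\nu)$. In each resulting integral, replace $V_N$ by its value at the centers of the translates. By Young's inequality, the total $L_2$ error is at most
$$K\Delta^{-n}\|\nu\hat\chi_T\|_{L_2}\|\hat\chi_T\|_{L_1}^{n-1}\le K\Delta^{-n}T^{-1/2}\le K\sqrt T\,\kappa_0^{(n-1)N}.$$

What remains is $\chi(t/T)^n$ times a trigonometric polynomial with frequencies in a fixed finite set. By rational independence, its coefficient at $\omega_{[n]}$ is $V_N(j\omega)$. The Gram matrix of these windowed exponentials, divided by $T$, tends to a positive multiple of the identity. With (11), we obtain
$$\|e^{(n)}\|_{L_2}\ge K^{-1}\sqrt T\,\kappa_2^{(n-1)N}. \tag{13}$$

*The other orders cannot hide it.* Put $\bar\lambda=\kappa_1^{-N}$, and fix $M\ge n$ with $(\kappa_0/\kappa_1)^{M+1}<1/\kappa_1$. For $|\lambda|\le\bar\lambda$, the terms of (12) beyond order $M$ have total norm at most $K\sqrt T\,\bar\lambda$.

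Apply Lagrange interpolation to the remaining polynomial, at $M+1$ equally spaced points of $[-\bar\lambda,\bar\lambda]$. It expresses $\bar\lambda^ne^{(n)}$ as a combination of the values at these points, with coefficients depending only on $M$ and $n$. By (13), one of these real amplitudes gives
$$\|e_1\|_{L_2}\ge K^{-1}\sqrt T\,\bar\lambda\,(\kappa_2/\kappa_1)^{(n-1)N},\qquad\text{while}\qquad \|d\|_2\le K\sqrt T\,\bar\lambda .$$

Finally take $T=(\kappa_1e^{-2\mu})^{2N}$, with $\mu>0$ small enough that $T\ge\kappa_0^N$ and $e^{4\mu}\le(\kappa_2/\kappa_1)^{n-1}$. Then $\sqrt T\,\bar\lambda=e^{-2\mu N}$, and both claimed inequalities hold for large $N$. $\square$

## 4 Examples

### 4.1 PD controllers

The tuning $p_2=\alpha p_1$ of [1], with $\alpha>1$, satisfies our assumptions. Indeed, the quadratics $s^2+(1+\alpha\pm2\sqrt{\tau\alpha})p_1$ are Hurwitz, and $\alpha C_1^2=w$. The next result covers nonproportional tunings as well. For PD chains whose position asymmetry does not exceed their velocity asymmetry, a related exponentially weighted energy appears in [6].

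**Proposition 8:** *Let $p_i=a_i+b_is$ have positive coefficients and satisfy (A2) and (A3). Then $\|C_1\|_\infty\|C_2\|_\infty<1$. Consequently the chain is string stable towards the leader for every actuator of Section 2.2.*

*Proof:* Since $h(0)=\max(a_1,a_2)$, assumption (A3) forces $a_1<a_2$ and $C_1(0)=a_1/a_2$. Put $\nu_0=\sqrt{a_1/a_2}$. We first show that $\|C_2\|_\infty<1/\nu_0$.

If $b_1/b_2\ge a_1/a_2$, this follows from $|C_2|^2=|w|\,|p_2/p_1|\le\|w\|_\infty/\nu_0^2$.

Otherwise, suppose $z=1/C_2(j\omega)=\nu_0e^{j\theta}$ for some $\omega$. The imaginary part of $s^2+q=p_1/z+p_2z$ is
$$\omega(b_1+b_2)=\omega(b_1/\nu_0+b_2\nu_0)\cos\theta .$$
Since $b_1/b_2<\nu_0<1$, we have $b_1/\nu_0+b_2\nu_0<b_1+b_2$. This forces $\omega=0$, where $C_2=1$, a contradiction. The bound follows by continuity.

Thus $\nu=1/\|C_2\|_\infty$ lies in $(\nu_0,1)$. The functions $z_1=C_1/\nu$ and $z_2=1/(\nu C_2)$ are the roots of $P_2z^2-P_1z+P_0$, with $P_2=\nu p_2$, $P_1=s^2+q$ and $P_0=p_1/\nu$. At $s=j\omega$, the Schur–Cohn identity reads
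$$(|P_2|^2-|P_0|^2)^2-|\bar P_2P_1-P_0\bar P_1|^2=|P_2|^4(1-|z_1|^2)(1-|z_2|^2)\,|1-z_1\bar z_2|^2 .$$
The left side is an even polynomial in $\omega$ of degree at most $6$. It is nonzero at $\omega=0$, because $\nu_0<\nu<1$.

The factor $1-|z_2|^2$ has a zero of multiplicity at least two at a positive frequency where $|C_2|$ peaks. The factor $1-|z_1|^2$ is positive at $0$ and at infinity. If $\|C_1\|_\infty\ge\nu$, it also has at least two positive zeros, counted with multiplicity. The polynomial would then have eight real zeros, which is impossible.

Hence $\|C_1\|_\infty<\nu$, so $\rho<1$ and Theorem 7(a) applies. $\square$

### 4.2 Controllers with one internal state

For $0<r<1$, consider
$$p_1=\frac{2r(s^2+s+1)}{3s+2-2r},\qquad p_2=\frac{(s+1)(3s+2)}{3s+2-2r}. \tag{14}$$
This is a PID controller with one leaky integrator per vehicle.

**Proposition 9:** *With linear actuators, (14) is string stable towards the leader for every $r\in(0,1)$. For every actuator of Section 2.2 with $\mathcal D\neq\emptyset$, there is $r_*\in(0,1)$ such that it is string stable towards the leader for $r<r_*$ and is not for $r>r_*$. For $\sigma(u)=U\tanh(u/U)$, the threshold is independent of $U>0$ and satisfies $0.87<r_*<0.95$.*

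*Proof:* The functions
$$h=\frac{(s^2+s+1)(3s+2)}{3s+2-2r},\qquad C_1=\frac{2r}{3s+2},\qquad C_2=\frac{s+1}{s^2+s+1}$$
satisfy $p_i=hC_i$ and (3). With $x=\omega^2$,
$$|w(j\omega)|^2=\frac{r^2(1+x)}{1+x+\frac x4(9x^2-5x+1)}\le r^2 .$$
So $(1-w)/(1+w)$ has positive real part in the RHP. Its square is $1-4p_1p_2/(s^2+q)^2$. Therefore (A2) holds and these are the flows of Section 2.3. Assumptions (A1) and (A3) are immediate, and the linear case is Theorem 7(a) with $\mathcal D$ empty.

We have $\rho_n=r^n\rho_n^0$, with $\rho_n^0$ independent of $r$. Taking all $\omega_i=2/(3n)$ gives, for $n\ge2$,
$$1<\frac{117}{61}\Big(1+\frac1{n^2}\Big)^{-n}\le(\rho_n^0)^2\le\|C_2\|_\infty^2=1+\frac2{\sqrt3}.$$
Theorem 7 gives the claim with $r_*=\inf_{n\in\mathcal D}(\rho_n^0)^{-1/n}$. For $\tanh$ the smallest degree is $3$, so
$$0.87<\Big(1+\tfrac2{\sqrt3}\Big)^{-1/6}\le r_*\le\Big(\tfrac{117}{61}\cdot\tfrac{729}{1000}\Big)^{-1/6}<0.95.\qquad\square$$

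At $r=0.95$, for instance, the chain is string stable towards the leader with a hard saturation at any level. With a $\tanh$ saturation it is not, however high the level.

## 5 Conclusion

For the chains considered here, string stability towards the leader is not a property of the linearization alone. The round-trip condition $\|C_1C_2\|_\infty<1$ of [1] is the first of a sequence of conditions $\rho_n<1$, and an analytic actuator selects those with $n\in\mathcal D$. Positive-gain PD controllers satisfying (A2) and (A3) meet all of them, whereas one additional controller state suffices to violate any prescribed one with $n\ge2$.

We have not settled the boundary case $\rho=1$. The disturbances in Theorem 7(b) are weak and long-lasting, so the theorem concerns error energy and does not assert large peak errors. It also remains open whether a dedicated nonlinear controller on the last vehicle can suppress the returning harmonics when $\rho>1$.
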